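# A SPLITTING METHOD OF ORDER-OPTIMAL ORACLE COST FOR STRUCTURED MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract* We study monotone variational inequality problems whose blocks are coupled by known linear constraints. Each block has a Lipschitz continuous monotone mapping and a convex set, accessed through evaluations and projections. Given the Lipschitz constants and bounds on the distance to a solution, we construct a deterministic splitting method that queries one component at a time. For arbitrary prices of these calls, its cost is at most an absolute constant times a sum of one-block terms, each depending only on that block's data and its share of the tolerance. The constant does not depend on the number of blocks. For deterministic methods in sufficiently high dimension we prove a matching lower bound, up to a constant factor and a constant number of calls per block. With one block, the numbers of evaluations, primal projections and dual projections have optimal order simultaneously, whatever the singular values of the constraint matrix. Only oracle calls are counted.

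**Keywords**: Optimization, alternating direction method, variational inequality problems, operator splitting, oracle complexity

## 1. Introduction

Let $X_i\subset\mathbb R^{n_i}$ $(i=1,\dots,r)$ and $Y\subset\mathbb R^m$ be nonempty closed convex sets, and let $f_i$ be monotone and $L_i$-Lipschitz continuous on $X_i$. The problem VI$(F,\Omega)$ asks for $u^*\in\Omega=X_1\times\dots\times X_r\times Y$ such that

$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\qquad F(u)=\begin{pmatrix}\big(f_i(x_i)-A_i^\top y\big)_{i=1}^r\\ \sum_iA_ix_i-b\end{pmatrix},\tag{1.1}$$

where $u=(x_1,\dots,x_r,y)$. The choices $Y=\mathbb R^m$ and $Y=\mathbb R^m_+$ describe linear equality and inequality constraints.

Alternating direction methods treat the components of (1.1) separately. Following Han [2] and Wang and Liao [3], Sun [1] gave a globally convergent method for $r=1$ which uses two evaluations and three projections per iteration, and recorded the share of the running time spent on projections. Such a method calls every component in every iteration, so an easy but expensive component is called as often as the hardest one. We ask how often each component has to be called, and whether saving calls to one forces extra calls to another.

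We assume that the $A_i$, $L_i$ and $b$ are known. We are also given $u^0\in\Omega$, numbers $D_i>0$ and a compact convex set $Y_0\ni y^0$ such that

$$\Omega_0=\{u\in\Omega:\ \|x_i-x_i^0\|\le D_i\ \ \forall i,\ \ y\in Y_0\}$$

contains a solution. Let $R_i$ bound, for $y\in Y_0$, the norm of the projection of $y-y^0$ onto the range of $A_i$. As in [4,5], a point $\hat u\in\Omega$ is an *$\varepsilon$-solution* if

$$\operatorname{gap}(\hat u):=\max_{u\in\Omega_0}(\hat u-u)^\top F(u)\le\varepsilon .$$

The oracles are the mappings $f_i$ and the Euclidean projections $P_{X_i}$, $P_Y$. Other computation is free.

For a matrix $G$ with singular values $\sigma_l(G)$, put

$$\nu(G)=\min\Big\{N\ge1:\ \sum_l\ln_+\frac{\sigma_l(G)}{N}\le N\Big\},\qquad \ln_+=\max\{\ln,0\}.$$

If $c\ge1$ and $G$ has rank at most $m$, direct substitution gives

$$\nu(G)\le\nu(cG)\le c\,\nu(G),\qquad \nu(G)\le\max\Big\{1,\ m\ln\Big(1+\frac{\|G\|}m\Big)\Big\}\le\max\{1,\|G\|\}.\tag{1.2}$$

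We prove the following two results.

**(A)** Let $r=1$ and let $Y_0$ be the ball of radius $R$ about $y^0$. One method finds an $\varepsilon$-solution with

$$O\Big(1+\frac{LD^2}\varepsilon\Big),\qquad O\Big(\frac{LD^2}\varepsilon+\nu\Big(\frac{DRA}\varepsilon\Big)\Big),\qquad O\Big(\nu\Big(\frac{DRA}\varepsilon\Big)\Big)\tag{1.3}$$

calls to $f$, $P_X$ and $P_Y$, respectively. No deterministic method improves the order of any one count, even if the other two oracles are free.

**(B)** Let $r$ be arbitrary. Let a call to $f_i$ cost $\alpha_i>0$, let a call to $P_{X_i}$ cost $\pi_i>0$, and let $P_Y$ be free. Put

$$\Gamma_i(\delta)=(\alpha_i+\pi_i)\Big(1+\frac{L_iD_i^2}\delta\Big)+\pi_i\,\nu\Big(\frac{D_iR_iA_i}\delta\Big),\qquad \Gamma(\varepsilon)=\inf_{\substack{\varepsilon_i>0\\ \sum\varepsilon_i=\varepsilon}}\sum_i\Gamma_i(\varepsilon_i).\tag{1.4}$$

An $\varepsilon$-solution can be found at cost $O(\Gamma(\varepsilon))$, with an absolute constant. Over the problems with the given $L_i,D_i,R_i$ and singular values, every deterministic method has worst-case cost at least $\Gamma(\varepsilon)/128-2\sum_i(\alpha_i+\pi_i)$.

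In both lower bounds the dimension must be large, so the matrices may be enlarged by zero rows and columns. The lower bound in (B) is attained by $r$ unrelated problems. Thus coupling the blocks adds only a constant factor to the worst-case oracle cost.

The extragradient bound [4] for $r=1$ charges every oracle $O((LD^2+\|A\|DR)/\varepsilon)$ calls. Sliding methods [6,7] separate the counts of several oracles in terms of Lipschitz constants; see [8] for multiblock saddle-point problems with priced oracles. Cutting planes can exploit a small number of constraints or a low-dimensional block [9,10,11]. In the bounds of [9,10] that dimension multiplies the first-order rate, whereas in (1.3) it is additive and does not enter the number of evaluations. The work closest in spirit is that of Dong et al. [12]. They minimize a sum of nonsmooth convex functions with a number of subgradient calls nearly linear in the sum of the dimensions of the summands. To our knowledge, no earlier method attains (1.3) or (1.4).

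Our method uses several known ideas. Its queries are those of projective splitting [13,14], its models are finite Fitzpatrick functions [15], and its master problem is of level type [16]. As in [12], each component has its own localization set, cut through a tilted center of gravity. We express this by a Gaussian form of the entropic barrier [17]. We add two devices. A random walk inserted in the cuts keeps old cuts from crowding the localization set. A *negative* proximal term pays for the movement of a component between its own queries, with no loss in the number of components.

Section 2 gives the method for a general splitting problem and derives the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Algorithm and Convergence

We write $\mathbb B$ for a closed Euclidean unit ball and $\mathcal N_X$ for the normal cone mapping of $X$.

**Definition 2.1.** A *splitting problem* consists of monotone operators $T_1,\dots,T_p$, called components, and a known compact convex set $Z$ of tuples $(x_j,z_j)_{j=1}^p$ with the following properties.

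(a) The function $\sum_jx_j^\top z_j$ is concave on $Z$.

(b) On $Z$ we have $\|x_j-x_j^0\|\le D_j$ and $D_j(z_j-z_j^0)\in G_j\mathbb B$. Here $x_j^0$, $z_j^0$, $D_j>0$ and the symmetric positive semidefinite matrix $G_j$ are known.

(c) Some point of $Z$ satisfies $z_j\in T_j(x_j)$ for all $j$.

Each component is of one of two kinds. A *resolvent component* is maximal monotone, and $(I+\beta T_j)^{-1}$ is available for $\beta>0$. A *forward component* has the form $f+\mathcal N_X$, where $f$ is monotone and $L$-Lipschitz continuous on the closed convex set $X$. For it, $f$ and $P_X$ are available and $G_j=LD_j^2I$.

Fix tolerances $\varepsilon_j>0$, prices $\omega_j>0$ and numbers $N_j\ge\nu(G_j/\varepsilon_j)$. We omit $j$ when discussing one component.

**Scaling.** Let $M$ be obtained from $G/\varepsilon$ by raising all eigenvalues below $N$ to $N$. Then

$$M\succeq NI,\qquad \|M\|/N\le\det(M/N)\le e^N.\tag{2.1}$$

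We represent $(x,z)$ by $v=(\xi,\zeta)$, where $\xi=(x-x^0)/D$ and $\zeta=(D/\varepsilon)M^{-1}(z-z^0)$. On $Z$ we have $v\in\mathbb B\times\mathbb B$. Define

$$q(v)=\xi^\top M\zeta=(x-x^0)^\top(z-z^0)/\varepsilon,\qquad [v,v']=\xi^\top M\zeta'+\xi'^\top M\zeta,$$

so that $q(v+v')=q(v)+[v,v']+q(v')$.

**Queries.** A query at $(x,z)$ returns a pair $(\bar x,\bar z)$ with $\bar z\in T(\bar x)$. For a resolvent component, take $\beta=D^2/(N\varepsilon)$ and

$$\bar x=(I+\beta T)^{-1}(x+\beta z),\qquad \bar z=z-(\bar x-x)/\beta.\tag{2.2}$$

For a forward component, take $\beta=D^2/(\|M\|\varepsilon)$, so that $\beta L\le1$, and

$$\tilde x=P_X[x],\quad \bar x=P_X\big[x-\tfrac\beta2(f(\tilde x)-z)\big],\quad \bar z=z+f(\bar x)-f(\tilde x)-\tfrac2\beta(\bar x-x).\tag{2.3}$$

**Lemma 2.1.** Let a query at $v\in\mathbb B\times\mathbb B$ return $\bar v$, and put $d=-q(\bar v-v)$. Then

(a) $N\|\bar v-v\|^2\le10d$;

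(b) $|q(v')-q(\bar v-v')|\le S:=200\|M\|^2/N$ for all $v'\in\mathbb B\times\mathbb B$.

**Proof.** (a). Write $\Delta=\bar v-v=(\Delta\xi,\Delta\zeta)$. In (2.2), $\Delta\zeta=-NM^{-1}\Delta\xi$. Hence $d=N\|\Delta\xi\|^2$ and $\|\Delta\|^2\le2\|\Delta\xi\|^2$.

In (2.3), $M=\|M\|I$ and $\|\bar x-\tilde x\|\le\|\bar x-x\|$. This gives $\|\Delta\zeta+2\Delta\xi\|\le\|\Delta\xi\|$. Hence $d\ge N\|\Delta\xi\|^2$ and $\|\Delta\|^2\le10\|\Delta\xi\|^2$.

(b). Put $s=\|M\|^2/N\ge\|M\|$. If $e$ is a difference of two points of $\mathbb B\times\mathbb B$, then $|q(e)|\le4s$. By (a), also $|[\Delta,e]|\le\|M\|\|\Delta\|\sqrt8\le\sqrt{80sd}$.

Let $v^\circ$ be the graph point in Definition 2.1(c). Monotonicity gives

$$0\le q(\bar v-v^\circ)\le-d+\sqrt{80sd}+4s,$$

so $d\le100s$. Therefore $|q(v')-q(\bar v-v')|\le s+100s+90s+4s\le S$. Q.E.D.

**The barrier.** Let $\gamma$ be a centered Gaussian measure with nonsingular covariance $\Sigma$, and let $C$ be a polyhedron with nonempty interior. Define

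$$I_C(w)=\sup_\theta\Big\{\theta^\top w-\ln\int_Ce^{\theta^\top w'}d\gamma(w')\Big\}\ \ge\ \tfrac12w^\top\Sigma^{-1}w .$$

We use three standard facts.

(F1) The function $I_C$ is convex and lower semicontinuous. It is finite exactly on $\operatorname{int}C$ and differentiable there. For $w\in\operatorname{int}C$ the supremum is attained at $\theta=\nabla I_C(w)$, and the probability measure proportional to $1_C(w')e^{\theta^\top w'}d\gamma(w')$ has mean $w$ [18, Chapter 9].

(F2) Under a log-concave probability density, a half-space whose boundary contains the mean has probability between $1/e$ and $1-1/e$ (Grünbaum's inequality, [19, Lemma 5.12]).

(F3) If $E=-E$ is measurable, then for all $w$ and $\theta$,

$$\int_{w+E}e^{\theta^\top(w'-w)}d\gamma(w')\ge e^{-w^\top\Sigma^{-1}w/2}\,\gamma(E).$$

This follows by translating to $E$, pairing opposite points and using $\cosh\ge1$. In particular, $w+E\subset C$ implies $I_C(w)\le\frac12w^\top\Sigma^{-1}w-\ln\gamma(E)$.

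**The state of a component.** Suppose that a component has been queried at $v^0=0,v^1,\dots,v^k$, with answers $\bar v^0,\dots,\bar v^k$, and that numbers $t^1,\dots,t^k$ have been recorded. Its model is

$$\Phi(v)=\max_{0\le s\le k}\{q(v)-q(\bar v^s-v)\}=\max_{0\le s\le k}\{[\bar v^s,v]-q(\bar v^s)\}.$$

Let $\gamma$ be the centered Gaussian law of independent variables $v,t,\eta_1,\dots,\eta_k$, where $v$ has covariance $I/(200N)$, $t$ has variance $S^2$, and each $\eta_s$ has variance $1/50$. Let $C$ be the polyhedron

$$t-t^s+\eta_1+\dots+\eta_s-[\bar v^s,v-v^s]\ge0,\qquad s=1,\dots,k.\tag{2.4}$$

Its interior is nonempty, as is seen by taking $t$ large. Finally put

$$h(v)=\frac N2\big(3\|v\|^2-\|v-v^k\|^2\big),\qquad \Psi(v,t)=I_C(v,t,0,\dots,0)+h(v),$$

$$V=\sum_{s=1}^k\|v^s-v^{s-1}\|^2 .$$

Both $h$ and $\Psi$ are convex.

**Algorithm 2.1**

**Step 0.** Query every component at $v_j^0=0$ and set $k_j=0$.

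**Step 1.** Stop if no point of $Z$ satisfies

$$\sum_j\varepsilon_j\big(\Phi_j(v_j)-q_j(v_j)+1\big)\le0.\tag{2.5}$$

**Step 2.** Minimize $\sum_j\omega_j\Psi_j(v_j,t_j)$ subject to

$$(v_j)_j\in Z,\qquad \sum_j\varepsilon_j\big(t_j-q_j(v_j)+1\big)\le0.\tag{2.6}$$

**Step 3.** Take the first $j$ for which the minimizer satisfies $t_j\le q_j(v_j)-1$. Query this component at $v_j$.

**Step 4.** For this component only, increase $k_j$ by one and record $v_j$, $t_j$ and the answer. Go to Step 1.

The set (2.6) is closed, and it is convex by Definition 2.1(a). Its inequality guarantees an index in Step 3. The objective is lower semicontinuous and coercive, and the next lemma shows that it is finite somewhere on (2.6). Hence Step 2 has a minimizer. Denote its optimal value by $P$.

**Lemma 2.2.** Whenever Step 2 is reached,

$$P\le\sum_j\omega_j\Big(214N_j+\frac{k_j}5+\frac{N_jV_j}4\Big).$$

**Proof.** Take a point $(v_j^*)_j$ of $Z$ satisfying (2.5), and set $t_j^*=\Phi_j(v_j^*)$. This point is feasible for (2.6). We bound $\Psi(v^*,t^*)$ for one component.

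Put $w^*=(v^*,t^*,0,\dots,0)$ and $d_s=-q(\bar v^s-v^s)$. At $w^*$, the left side of (2.4) is at least

$$-t^s+[\bar v^s,v^s]-q(\bar v^s)=q(v^s)-t^s+d_s\ge1+d_s .$$

Thus $w^*+E\subset C$ for the symmetric set

$$E=\big\{(v,t,\eta):\ |t+\eta_1+\dots+\eta_s-[\bar v^s,v]|\le1+d_s,\ \ s=1,\dots,k\big\}.$$

We have $\|v^*\|^2\le2$, so $h(v^*)\le3N$. Lemma 2.1(b) gives $|t^*|\le S$. By (F3),

$$\Psi(v^*,t^*)\le203N+\tfrac12-\ln\gamma(E).\tag{2.7}$$

To estimate $\gamma(E)$, define the following functions of $v$:

$$b_s=[\bar v^s-v^s,v],\qquad \rho_s=\operatorname{sign}(b_s)\,(|b_s|-d_s)_+,\qquad c_s=[v^s,v]+\rho_s\qquad(s\ge1),$$

and $c_0=\rho_0=0$. Then $|c_s-[\bar v^s,v]|\le d_s$. Hence $E$ contains the event

$$|t|\le\tfrac12,\qquad|\eta_1+\dots+\eta_s-c_s|\le\tfrac12\quad(s=1,\dots,k).\tag{2.8}$$

The condition on $t$ has probability at least $1/(3S)$.

For a standard Brownian motion $B_\tau$, the process $e^{\pi^2\tau/2}\cos(\pi B_\tau)$ is a martingale. Stopping it when $|B|$ reaches $1/2$ shows that $B$ stays in $[-\frac12,\frac12]$ up to time $\tau$ with probability at least $e^{-\pi^2\tau/2}$. Taking $\tau=k/50$, we see that all partial sums of the $\eta_s$ stay in this interval with probability at least $e^{-k/10}$.

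Now apply (F3), with $\theta=0$, to the shift $(c_s-c_{s-1})_s$. For fixed $v$, the conditions on $\eta$ in (2.8) have probability at least

$$\exp\Big(-\frac k{10}-25\sum_{s=1}^k(c_s-c_{s-1})^2\Big).\tag{2.9}$$

It remains to average over $v$. Let $W=N\operatorname{diag}(M^{-1},M^{-1})\preceq I$. The density of $v$ under $\gamma$ is at least $\det W$ times the centered Gaussian density with covariance $W^2/(200N)$. By (2.1), $\det W\ge e^{-2N}$. Write $\mathbb E$ for expectation under this second Gaussian law. For every fixed $e$,

$$\mathbb E\,[e,v]^2=N\|e\|^2/200 .$$

By Lemma 2.1(a), $\mathbb E\,b_s^2\le d_s/20$. If $d_s=0$, then $\rho_s=0$. Otherwise $|\rho_s|\le b_s^2/(4d_s)$, and the Gaussian fourth moment gives $\mathbb E\,\rho_s^2\le3/6400$. Consequently

$$25\,\mathbb E\sum_s(c_s-c_{s-1})^2\le50\sum_s\mathbb E\,[v^s-v^{s-1},v]^2+200\sum_s\mathbb E\,\rho_s^2\le\frac{NV}4+\frac k{10}.$$

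Jensen's inequality applied to (2.9) now yields

$$-\ln\gamma(E)\le\ln(3S)+2N+\frac k5+\frac{NV}4 .$$

By (2.1), $\ln(3S)=\ln600+2\ln(\|M\|/N)+\ln N\le3N+5.4$. Substituting in (2.7) and using $N\ge1$ proves the lemma. Q.E.D.

**Lemma 2.3.** Suppose that Step 3 queries component $j$ at $v_j$, and that its previous query was at $a$. If Step 2 is reached again, then $P$ has increased by at least

$$\omega_j\Big(0.45+\frac{N_j}4\|v_j-a\|^2\Big).$$

**Proof.** We omit $j$ and mark updated objects by $+$. Let $w=(v,t,0,\dots,0)$ correspond to the minimizer. By (F1), $w\in\operatorname{int}C$. Put $\theta=\nabla I_C(w)$.

The tilted measure in (F1), multiplied by the law of the new coordinate $\eta_{k+1}$, is log-concave with mean $(w,0)$. The boundary of the new inequality (2.4) passes through this mean. Use $(\theta,0)$ in the supremum defining $I_{C^+}$. Since $-\ln(1-1/e)>0.45$, (F2) gives

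$$I_{C^+}(w',0)\ge I_C(w)+\theta^\top(w'-w)+0.45\qquad\forall w'.$$

Also, for every $e$,

$$h^+(v+e)-h(v)-\nabla h(v)^\top e=N\Big\|e+\frac{v-a}2\Big\|^2+\frac N4\|v-a\|^2.\tag{2.10}$$

The other summands of the objective are unchanged and convex. So the new objective is everywhere at least the linearization of the old one at its minimizer, plus the stated amount. By the optimality condition, that linearization is at least $P$ on the convex set (2.6). Q.E.D.

**Theorem 2.1.** For every splitting problem, Algorithm 2.1 stops, and the total price of its queries satisfies

$$\sum_j\omega_j(k_j+1)\le900\sum_j\omega_jN_j.\tag{2.11}$$

At termination the answers determine weights $\lambda_{js}\ge0$, with $\sum_s\lambda_{js}=1$ for each $j$, such that

$$\sum_j\sum_s\lambda_{js}(\bar x_j^s-x_j)^\top(\bar z_j^s-z_j)\le\sum_j\varepsilon_j\qquad\text{on }Z.\tag{2.12}$$

**Proof.** Initially $P\ge0$. By Lemma 2.3, at every visit to Step 2,

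$$P\ge\sum_j\omega_j\Big(0.45k_j+\frac{N_jV_j}4\Big).$$

On comparison with Lemma 2.2 the terms $V_j$ cancel, leaving $\sum_j\omega_jk_j\le856\sum_j\omega_jN_j$. Hence the algorithm stops. The initial queries and the last query add at most $2\sum_j\omega_j$, which proves (2.11).

Failure of (2.5) means that

$$\max_Z\sum_j\min_s(\bar x_j^s-x_j)^\top(\bar z_j^s-z_j)<\sum_j\varepsilon_j .$$

The left side of (2.12) is linear in $\lambda$ and, by Definition 2.1(a), concave on $Z$. The minimax theorem gives (2.12). Q.E.D.

If bounds in terms of norms suffice, the Gaussian integrals can be dropped.

**Theorem 2.2.** Take $N_j=\max\{1,\|G_j\|/\varepsilon_j\}$. In Step 2, minimize $\sum_j\omega_jh_j(v_j)$ over the points of $Z$ satisfying (2.5), and set $t_j=\Phi_j(v_j)$. Then Theorem 2.1 holds with $38$ in place of $900$.

**Proof.** Now $M=NI$. Suppose that Step 3 selects a component at $v$. Then $q(\bar v^k-v)\ge1$. With $e=v^k-v$ and $d=-q(\bar v^k-v^k)$, Lemma 2.1(a) gives

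$$1\le-d+\sqrt{10Nd}\,\|e\|+\frac N2\|e\|^2\le3N\|e\|^2 .$$

The feasible sets are convex and decreasing. By (2.10), the optimal value therefore increases by at least $\omega_j/12$. It starts nonnegative and never exceeds $3\sum_j\omega_jN_j$. The rest is as in Theorem 2.1. Q.E.D.

We return to the variational inequality.

**Theorem 2.3.** Under the assumptions of Section 1, Algorithm 2.1 attains the upper bounds in (A) and (B).

**Proof.** Let $x_i,z_i,y$ range over

$$\|x_i-x_i^0\|\le D_i,\qquad\|z_i-f_i(x_i^0)\|\le L_iD_i,\qquad y\in Y_0 .$$

Let $Z$ consist of the resulting tuples of the following $2r+1$ pairs.

| Operator | Kind | Pair |
|---|---|---|
| $f_i+\mathcal N_{X_i}$ | forward | $(x_i,\ z_i)$ |
| $\mathcal N_{X_i}$ | resolvent | $(x_i,\ A_i^\top y-z_i)$ |
| $\mathcal N_Y$ | resolvent | $(y,\ b-\sum_iA_ix_i)$ |

The inner products of the pairs sum to $y^\top b$, which gives Definition 2.1(a). A solution in $\Omega_0$, with $z_i=f_i(x_i^*)$, gives (c).

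For (b), center the pairs at their values for $u^0$ and $z_i=f_i(x_i^0)$. Let $\delta$ denote the tolerance of a component.

- In the first row, $G=L_iD_i^2I$, and we take $N=\max\{1,L_iD_i^2/\delta\}$.
- In the second row, obtain $G$ from $2D_iR_i(A_i^\top A_i)^{1/2}$ by raising all eigenvalues below $2L_iD_i^2$ to that value. Both $D_iA_i^\top(y-y^0)$ and $D_i(z_i-f_i(x_i^0))$ lie in $\frac12G\mathbb B$. We may take $N=2\max\{L_iD_i^2/\delta,\ \nu(D_iR_iA_i/\delta)\}$.
- In the third row, let $R>0$ bound $\|y-y^0\|$ on $Y_0$, and take $G=R\,(r\sum_iD_i^2A_iA_i^\top)^{1/2}$ and $N=\nu(G/\delta)$. For $r=1$ this is $\nu(DRA/\delta)$.

Let $\hat x_i$ and $\hat y$ be the averages, with the weights of (2.12), of the projected points returned by the second and third rows. Then $\hat u\in\Omega$.

Given $u\in\Omega_0$, apply (2.12) with $z_i=f_i(x_i)$. The terms of the first row are nonnegative by monotonicity. In the second row, $\bar z\in\mathcal N_{X_i}(\bar x)$ gives

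$$(\bar x-x_i)^\top\big(\bar z-A_i^\top y+f_i(x_i)\big)\ge(\bar x-x_i)^\top\big(f_i(x_i)-A_i^\top y\big).$$

In the same way, each term of the third row is at least $(\bar y-y)^\top(\sum_iA_ix_i-b)$. So $\operatorname{gap}(\hat u)$ is at most the sum of the tolerances.

A query in the first row uses two evaluations and two projections. A query in another row uses one projection. One further evaluation gives $f_i(x_i^0)$.

For (A), give the three components tolerance $\varepsilon/3$ and price $\omega_j=1/N_j$. By (2.11), component $j$ is queried at most $2700N_j$ times. With (1.2), this gives (1.3).

For (B), fix $\varepsilon_i$ with sum $\varepsilon$. Give both components of block $i$ the tolerance $\varepsilon_i/3$, and give them the prices $2\alpha_i+2\pi_i$ and $\pi_i$. Give the last component tolerance $\varepsilon/3$ and a sufficiently small positive price. By (2.11) and (1.2), the cost is $O(\sum_i\Gamma_i(\varepsilon_i))$ with an absolute constant. Q.E.D.

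## 3. Lower Bounds

We first take $r=1$ and fix $A,L,D,R,\varepsilon$. We add to $A$ as many zero rows and columns as needed.

We use resisting oracles that hide directions orthogonal to all previous queries; see [20,21,22] and, for proximal oracles, [23]. Each adversary controls one oracle, and all other data are disclosed. It forces a deterministic method either to make the stated number of calls or to return a point that is not an $\varepsilon$-solution. If the method makes that many calls, the adversary completes its construction and answers truthfully from then on. In all instances $\Omega=\Omega_0$ is compact, so a solution exists in $\Omega_0$.

The first assertion below is classical in order of magnitude [4,21]. We include it because the second uses the same calculation.

**Lemma 3.1.** An adversary can force $LD^2/(4\varepsilon)-3$ evaluations of $f$. Another can force the same number of projections onto $X$.

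**Proof.** We work in a large even-dimensional subspace of $\ker A$, with $b=0$, $x^0=0$ and $Y=Y_0$. The coupling terms in the gap then vanish.

Let $\ell$ be the largest even integer strictly below $LD^2/(4\varepsilon)$. We may assume $\ell\ge2$. Define the skew-symmetric matrix $H$ on $\mathbb R^\ell$ by $(H\chi)_s=(\chi_{s-1}-\chi_{s+1})/2$, with $\chi_0=\chi_{\ell+1}=0$. Then $\|H\|\le1$. Put

$$c=D/\sqrt{2\ell},\qquad\chi^*=(0,c,0,c,\dots,0,c),\qquad\varphi(\chi)=LH(\chi-\chi^*)=L\big(H\chi+\tfrac c2e_1\big).$$

Note that $\|\chi^*\|=D/2$. If $\hat\chi_\ell=0$, the $\ell/2$ odd-numbered entries of $H(\hat\chi-\chi^*)$ sum to $c/2$. Testing with $\|\chi-\chi^*\|\le D/2$ therefore gives

$$\max_{\|\chi\|\le D}(\hat\chi-\chi)^\top\varphi(\chi)\ge\frac{LD}2\|H(\hat\chi-\chi^*)\|\ge\frac{LD^2}{4\ell}>\varepsilon.\tag{3.1}$$

For the first assertion, let $X$ be the ball of radius $D$ and $f(x)=U\varphi(U^\top x)$, where $U$ has orthonormal columns $g_1,\dots,g_\ell$. Choose $g_s$ orthogonal to the first $s$ queries, counting the output as a query. The answer to query $s$ depends only on $g_1,\dots,g_s$. With fewer than $\ell$ evaluations the output is orthogonal to $g_\ell$, and (3.1) applies.

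For the second, fix a skew-symmetric orthogonal matrix $J$ and a unit vector $g_1$. Disclose $f(x)=L(Jx+cg_1/\sqrt2)$. For $s=1,\dots,\ell$, choose a unit vector $g_{s+1}$ such that $g_{s+1}$ and $Jg_{s+1}$ are orthogonal to the first $s$ queries and to all $g_l,Jg_l$ with $l\le s$. Let $U$ have the columns $(g_s-Jg_{s+1})/\sqrt2$, and put $X=\{U\chi:\|\chi\|\le D\}$.

These columns are orthonormal, $U^\top JU=H$, and $U^\top f(U\chi)=\varphi(\chi)$. Query $s$ is orthogonal to all columns after the $s$th, so its projection is already determined. With at most $\ell-2$ projections the output is orthogonal to the last column, and (3.1) applies again.

Since $\ell\ge LD^2/(4\varepsilon)-2$, both assertions follow. Q.E.D.

**Lemma 3.2.** An adversary can force $\nu(DRA/\varepsilon)/24-1$ projections onto $X$. Another can force the same number onto $Y$. In both instances $f$ is constant.

**Proof.** For constant $f$, problem (1.1) is unchanged by exchanging $(x,X,f,A)$ with $(y,Y,-b,-A^\top)$. So it suffices to treat $X$.

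Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Put $s_l=DR\sigma_l/\varepsilon$ and $N=\nu(DRA/\varepsilon)$. We may assume $N\ge24$, and then $\sum_l\ln_+(s_l/N)=N$. Define

$$B=\min\big\{\#\{l:s_l>N\},\ \lfloor N/24\rfloor\big\},\qquad\kappa_l=\lceil\log_{16}(s_l/N)\rceil\quad(l\le B),\qquad K=\sum_{l\le B}\kappa_l .$$

Whichever term attains the minimum in $B$, we have

$$K\ge\lfloor N/24\rfloor,\qquad s_l\,16^{-\kappa_l}>N/16\ge3B/2\quad(l\le B).\tag{3.2}$$

We show that $K$ projections do not suffice.

*An auxiliary game.* Regard $\mathbb R^{2B}$ as $B$ orthogonal planes. Identify a point of a plane with the affine function of $\tau\in\mathbb R$ having that slope and intercept. Each plane has a level $k$, initially $0$, and an interval of half-length $4^{-k}$, initially $[-1,1]$. If the interval has center $c$, put $\psi=4^k(\tau-c)$. The *triangle* of the plane has the vertices

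$$16^{-k}(\tfrac14+\psi),\qquad16^{-k}(\tfrac14-\psi),\qquad-16^{-k}.$$

Plane $l$ is active while its level is below $\kappa_l$.

In round $s=1,\dots,K$ we receive $w_s\in\mathbb R^{2B}$. We choose $a_s$ maximizing $w_s^\top a$ over the vertices of the active triangles, and raise the level of its plane by one. The new interval is $\{\frac12\le\psi\le1\}$ if the second vertex was chosen, and $\{-1\le\psi\le-\frac12\}$ otherwise. On it, $a_s\le-16^{-k}/4$.

In units of $16^{-k}$, and with respect to $\psi$, the old triangle consists of the slope–intercept pairs $(a',a'')$ with $\frac54|a'|-1\le a''\le\frac14$. Up to reflection, the new vertices are $(\frac14,\frac{13}{64})$, $(-\frac14,-\frac{11}{64})$ and $(0,-\frac1{16})$. So the triangles of a plane are nested, and they all contain $0$.

Let $a_0$ be the constant function $-1$ in plane $1$, and let $a_{K+1}=0$. Let $\tau_l$ lie in the final interval of plane $l$. Then:

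(i) $w_s^\top a_{s'}\le w_s^\top a_s$ for $1\le s<s'\le K+1$.

(ii) If $s\le K$ and $a_s$ is in plane $l$, then $a_s(\tau_l)\le-4\cdot16^{-\kappa_l}$.

(iii) In each plane, $\sum_s\|a_s\|\le1+\frac43\sqrt2<3$.

For (iii), note that a vertex of level $k$ has slope and intercept at most $4^{-k}$ in absolute value.

*Construction of $X$.* Embed $\mathbb R^{2B}$ isometrically in the $x$-space. The slope axis of plane $l$ is the $l$th right singular vector of $A$, and the intercept axes lie in $\ker A$. Let $\Pi$ be the orthogonal projection onto this copy of $\mathbb R^{2B}$. We shall choose orthonormal vectors $g_1,\dots,g_{K+1}\in\ker A\cap\ker\Pi$.

For $1\le s\le K+1$, put $\Delta_s=a_s-a_{s-1}$ and $\mu_s=6(\|a_s\|+\|a_{s-1}\|)$. By the Cauchy–Schwarz inequality and (iii),

$$\sum_s\frac{\Delta_s\Delta_s^\top}{\mu_s}\preceq\frac13\sum_{s=0}^K\frac{a_sa_s^\top}{\|a_s\|}\prec I,\qquad\sum_s\mu_s<36B .$$

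Hence $\operatorname{diag}(\mu_s)-(\Delta_s^\top\Delta_{s'})_{s,s'}$ is positive definite, however the game is played. Its Cholesky factorization gives mutually orthogonal vectors

$$E_s\in\Delta_s+\operatorname{span}\{g_1,\dots,g_s\},\qquad\|E_s\|^2=\mu_s,\qquad E_s^\top g_s\ne0 .$$

The vector $E_s$ depends only on $a_0,\dots,a_s$ and $g_1,\dots,g_s$. Put

$$p_s=a_0+E_1+\dots+E_s,\qquad\varrho=\frac D{6\sqrt B},\qquad X=\varrho\operatorname{conv}\{p_0,\dots,p_{K+1}\},\qquad x^0=\varrho a_0 .$$

Then $\Pi p_s=a_s$, and $X$ lies within distance $D$ of $x^0$.

*Answering the queries.* Let query $s$ be $\varrho\tilde p$. The orthogonal projection of $\tilde p-p_0$ onto $\mathbb R^{2B}+\operatorname{span}\{g_1,\dots,g_{s-1}\}$ can be written as a vector $w_s\in\mathbb R^{2B}$ plus a combination of $E_1,\dots,E_{s-1}$. Play round $s$ with this $w_s$. Choose $g_s$, and all later $g_{s'}$, orthogonal to $\tilde p$.

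Let $\bar p$ be the projection of $\tilde p$ onto $\operatorname{conv}\{p_0,\dots,p_s\}$. For $s'>s$, the vector $p_{s'}-p_s$ is orthogonal to $E_1,\dots,E_s$. By (i),

$$(\tilde p-\bar p)^\top(p_{s'}-p_s)=w_s^\top(a_{s'}-a_s)\le0 .$$

Adding $(\tilde p-\bar p)^\top(p_s-\bar p)\le0$ shows that $\varrho\bar p$ is the projection onto the final set $X$. We return this point.

*The gap.* After $K$ queries, padded if necessary, choose $g_{K+1}$ orthogonal also to the output $\hat x$. Only $p_{K+1}$ has a component along $g_{K+1}$. So $\hat x\in X$ implies $\hat x\in\varrho\operatorname{conv}\{p_0,\dots,p_K\}$.

The remaining data are disclosed at the start. They are $b=0$, $y^0=0$, $Y=R\mathbb B$, and the constant vector $f$ whose only nonzero coordinates are $-R\sigma_l/\sqrt B$ on the intercept axes.

Test the gap at $x=\varrho p_{K+1}$, for which $Ax=0$, and at the point $y\in Y$ with coordinates $R\tau_l/\sqrt B$ along the first $B$ left singular vectors. If $a_s$ is in plane $l$, then

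$$(p_s-p_{K+1})^\top(f-A^\top y)=-\frac{R\sigma_l}{\sqrt B}\,a_s(\tau_l).$$

By (ii) and (3.2),

$$\operatorname{gap}(\hat u)\ge\frac{2DR}{3B}\min_{l\le B}\sigma_l16^{-\kappa_l}>\varepsilon .$$

Q.E.D.

**Theorem 3.1.** For deterministic methods, and with enlargement by zero rows and columns allowed, the lower bounds in (A) and (B) hold.

**Proof.** Lemmas 3.1 and 3.2 prove (A). For $P_X$ we use the larger of their two bounds.

For (B), consider block $i$ alone, with tolerance $\delta$. Average the three costs forced for $f_i$ and $P_{X_i}$ with the weights $\frac18,\frac18,\frac34$. This shows that one of the three adversaries forces either a gap above $\delta$ or a cost of at least

$$\Gamma_i(\delta)/32-2(\alpha_i+\pi_i).\tag{3.3}$$

By (1.2), $\Gamma_i(\delta)/\delta$ decreases continuously and strictly from $\infty$ to $0$. So there are $\lambda>0$ and $\delta_i>0$ with

$$\Gamma_i(\delta_i)=\lambda\delta_i,\qquad\sum_i\delta_i=2\varepsilon .$$

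Run the $r$ adversaries for these tolerances on disjoint groups of constraints, and let $Y=Y_0$ be the product of their balls. The gap is the sum of $r$ nonnegative gaps.

If it is at most $\varepsilon$, the blocks whose gap exceeds $\delta_i$ have $\sum\delta_i\le\varepsilon$. The other blocks therefore have $\sum\delta_i\ge\varepsilon$, and each of them incurs (3.3). The total cost is at least $\lambda\varepsilon/32-2\sum_i(\alpha_i+\pi_i)$. Finally, by (1.2),

$$\lambda\varepsilon=\frac12\sum_i\Gamma_i(\delta_i)\ge\frac14\sum_i\Gamma_i(\delta_i/2)\ge\frac14\Gamma(\varepsilon).$$

Q.E.D.

## 4. Conclusion

For structured monotone variational inequalities with known linear coupling, we have determined the order of the deterministic oracle cost in high dimension, for any number of blocks and any prices of their oracles. For the problem studied in [1], evaluations, primal projections and dual projections need not be traded against one another, since one method attains all three optimal orders. Theorem 2.1 applies to any coupling of monotone operators satisfying Definition 2.1.

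We claim no bound on arithmetic work, because Step 2 involves Gaussian integrals over polyhedra. The variant in Theorem 2.2 has an explicit convex quadratic objective, but gives bounds in terms of norms only. Randomized lower bounds, and faster rates when the $f_i$ are gradients, are not treated here.
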